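\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{model}[theorem]{Model}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\sw}{w^*}
\newcommand{\hw}{\hat w}
\newcommand{\bw}{\bar w}
\newcommand{\eps}{\epsilon}
\newcommand{\inn}[1]{\langle #1\rangle}
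\newcommand{\norm}[1]{\| #1\|}
\DeclareMathOperator{\sign}{sign}

\title{The Limits of Robust-Loss SGD\\ for General Feature Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear regression with arbitrary bounded features when an oblivious adversary corrupts a fraction $\alpha$ of the labels. Norman, Weinberger and Levy showed that projected SGD on the Huber loss has a dimension-free prediction error of order $n^{-1/2}$, where $n=(1-\alpha)^2T$ and $T$ is the number of samples. This bound does not improve as the noise level $\sigma$ of the clean labels vanishes, although uncorrupted noiseless regression has rate $1/T$.

We determine how much can be gained by changing the loss and the tuning. \textbf{(i)}~With the projection, nothing: the rate $n^{-1/2}$ is optimal over all even convex Lipschitz losses, step size schedules and averaging schemes, even for $\sigma=0$. \textbf{(ii)}~Without the projection, the best rate of SGD with stable step sizes is $\tilde\Theta(\sqrt{\sigma/n}+n^{-2/3})$. The $n^{-2/3}$ barrier also holds for non-smooth losses, momentum, multiple passes and ridge-penalized risk minimization. \textbf{(iii)}~The barrier belongs to these methods and not to the problem: logarithmically many SGD runs can be combined to reach $\tilde O(\sigma/\sqrt n+1/n)$. The lower bounds use only symmetric noise and corruptions. The upper bounds hold as stated in the symmetric case, and with $n$ of order $(1-\alpha)^4T$ for arbitrary corruptions and centered features.
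\end{abstract}

\section{Introduction}

The usual way to protect a regression model from bad labels is to replace the squared loss by a convex loss that grows linearly, such as the Huber loss or the $\ell_1$ loss, and to train as before. This recipe is cheap and works on a stream of data. It is especially effective against an \emph{oblivious} adversary, whose corruptions are independent of the samples. In that case the error can vanish even when most labels are corrupted.

\citet{nwl} proved such a guarantee under very few assumptions. Let the features be centered with $\norm{x}\le1$, let $\norm{\sw}\le D$, let the noise be bounded by $\sigma$, and let each label be corrupted with probability $\alpha$. They run SGD (Stochastic Gradient Descent) on the Huber loss and project onto the ball of radius $D$. The resulting prediction error is
\begin{equation}\label{eq:nwl}
O\left(\frac{D(D+\sigma)}{\sqrt n}\right),\qquad n:=(1-\alpha)^2T,
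\end{equation}
in any dimension and for any covariance matrix. Without corruptions, the same assumptions give $O(\sigma D/\sqrt T+D^2/T)$ \citep{sst}. The two rates are far apart when $\sigma\ll D$, that is, when the clean labels are accurate.

In this paper we ask how much of this gap the robust-loss recipe can close. We show that it closes a part of it, and we identify this part up to a logarithmic factor. Our results, for $\sigma\le D$, are the following (see Table~\ref{tab}).
\begin{itemize}
\item For SGD with projection onto the ball of radius $D$, the bound \eqref{eq:nwl} is optimal in both $T$ and $1-\alpha$. This holds for every robust loss and every schedule, and already for $\sigma=0$ (Theorem~\ref{thm:proj}).
\item A broad class of unprojected or ridge-penalized methods has error $\Omega(D^2n^{-2/3})$ for $\sigma=0$ (Theorem~\ref{thm:twothirds}). For $\sigma>0$, SGD with stable step sizes also has error $\Omega(\sqrt{\sigma D^3/n})$ (Theorem~\ref{thm:noisy}). It therefore behaves as if the noise level were $\sqrt{\sigma D}$.
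\item For symmetric noise and corruptions, both terms are attained by Huber SGD with a small Huber radius, large randomized steps and \emph{no projection} (Theorem~\ref{thm:upper}). Enforcing the correct constraint $\norm{w}\le D$ thus costs a polynomial factor.
\item A nonlinear combination of $O(\log T)$ such runs recovers the uncorrupted rate, with $n$ in place of $T$, up to logarithmic factors (Theorem~\ref{thm:agg}).
\end{itemize}
The lower bounds hold for any constant fraction of corruptions, for example one percent. Section~\ref{sec:asym} removes the symmetry assumption from the upper bounds, at a cost only in the dependence on $1-\alpha$.

All the lower bounds use one rare direction that carries the signal and many directions that carry none. A convex loss lets an outlier pull at least as hard as any clean sample. A method that learns the rare direction must therefore absorb outliers in all the others. The upper bounds rest on a concentration inequality: although the unprojected iterates wander far from $\sw$, the part of the error caused by noise is small at almost every test point.

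\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{||lccl||}
\hline
Method & Rate for $\sigma=0$ & Rate for $\sigma\le1$ & Source\\
\hline\hline
Projected Huber SGD & $O(n^{-1/2})$ & $O(n^{-1/2})$ & \citet{nwl}\\
Projected robust-loss SGD & $\Omega(n^{-1/2})$ & $\Omega(n^{-1/2})$ & Theorem~\ref{thm:proj}\\
\hline
Saturating estimators & $\Omega(n^{-2/3})$ & $\Omega(n^{-2/3})$ & Theorem~\ref{thm:twothirds}\\
Stable unprojected SGD & $\Omega(n^{-2/3})$ & $\Omega(\sqrt{\sigma/n}+n^{-2/3})$ & Theorems~\ref{thm:twothirds}, \ref{thm:noisy}\\
Unprojected Huber SGD & $\tilde O(n^{-2/3})$ & $\tilde O(\sqrt{\sigma/n}+n^{-2/3})$ & Theorem~\ref{thm:upper}\\
\hline
$O(\log T)$ combined runs & $\tilde O(n^{-1})$ & $\tilde O(\sigma/\sqrt n+n^{-1})$ & Theorem~\ref{thm:agg}\\
\hline
\end{tabular}
\caption{Worst-case prediction error for $D=1$ and symmetric noise and corruptions.}
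\label{tab}
\end{table}

\subsection*{Related Work}

Convex robust losses go back to \citet{huber}. Finite-sample guarantees under oblivious corruptions were obtained for Gaussian features by \citet{tsakonas}, \citet{suggala} and \citet{pesme}, and for well-spread designs by \citet{dorsi}. These rates scale as $1/n$, but they depend on the dimension, and their assumptions exclude rare directions. \citet{nwl} treat arbitrary bounded features, and \citet{dkpt} treat generalized linear models in a similar setting.

\paragraph{Lower Bounds for Convex Losses:} The closest negative result is due to \citet{ckmy}. For $\alpha<1/2$ they show that minimizing a convex loss can incur error $\Omega(\alpha^3D\sigma)$ even with infinitely many samples. Their corruptions depend on the features. Their algorithm avoids this bias, with a stated dimension-free rate of $\tilde O(T^{-1/2})$ at $\sigma=0$. In our instances $\sw$ minimizes the population risk of every robust loss, so the obstacle is purely a finite-sample one. For Gaussian features and noiseless clean labels, \citet{compton} show that convex M-estimators cannot recover $\sw$ exactly from $o(\sqrt{dT})$ clean samples. In a similar setting, \citet{dgklp} prove that efficient statistical query algorithms need a quadratic dependence on $1/(1-\alpha)$. These two results concern a vanishing fraction of clean labels, whereas ours concern the exponent of $T$ at any fixed $\alpha$.

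\paragraph{Unprojected Gradient Methods:} \citet{amir} show that gradient descent on convex Lipschitz generalized linear losses attains the standard $T^{-1/2}$ rate without projection. Here, removing the projection improves the exponent. \citet{merad} prove concentration for constant step size SGD under strong convexity, which is not available in our setting.

\section{Problem Formulation}

We use the model of \citet{nwl}. The learner receives $T\ge2$ independent samples $(x_t,y_t)\in\R^d\times\R$ from
\begin{model}\label{mdl}
\qquad\qquad $y=\inn{\sw,x}+\eps+b$,
\end{model}
\noindent where the features $x$, the noise $\eps$ and the corruption $b$ are independent, and $\Pp(b\ne0)=\alpha<1$. A sample is \emph{clean} if $b=0$, and is an \emph{outlier} otherwise. The prediction error of $w$ is
\[
\cE(w):=\E_x\inn{w-\sw,x}^2 ,
\]
which is twice the excess risk studied by \citet{nwl}.

\begin{assumption}[Boundedness]\label{asmp:bdd}
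$\sw\in\cW:=\{w:\norm{w}\le D\}$ and $\E\eps=0$. With probability one, $\norm{x}\le1$ and $|\eps|\le\sigma\le D$.
\end{assumption}
\begin{assumption}[Symmetry]\label{asmp:sym}
The laws of $\eps$ and $b$ are symmetric about zero.
\end{assumption}
Assumption~\ref{asmp:bdd} holds throughout. Assumption~\ref{asmp:sym} only strengthens the lower bounds, and Section~\ref{sec:asym} removes it from the upper bounds. The dimension is unrestricted.

\paragraph{Additional Definitions \& Notations:} We write
\[
\beta:=1-\alpha,\qquad n:=\beta^2T,\qquad L:=\log(2T),\qquad z_t:=\eps_t+b_t,
\]
and assume $n\ge1$. In the lower bounds we fix $\alpha_0>0$ and allow any $\alpha\in[\alpha_0,1)$. The letter $c$ denotes positive constants that depend only on $\alpha_0$, and $C$ denotes absolute constants. The $j$-th coordinate of $w$ is $w[j]$. For a random variable $X$ we write $\norm{X}_{L_2}:=(\E X^2)^{1/2}$. The Huber loss $h_R$ is defined by $h_R(0)=0$ and $h_R'=\phi_R$, where $\phi_R(s):=\min\{R,\max\{s,-R\}\}$. It satisfies
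\begin{equation}\label{eq:huber}
\tfrac12|s|\min\{|s|,R\}\le h_R(s)\le|s|\min\{|s|,R\}.
\end{equation}

\section{Robust Losses and Hard Instances}

A \emph{robust loss} is an even, convex and Lipschitz function of the residual. Its derivative, multiplied by a step size, is a \emph{score}: an odd, nondecreasing and bounded function $\psi$. We call $\sup\psi$ its \emph{height}.

\begin{definition}[Robust-Loss SGD]\label{def:sgd}
A schedule consists of scores $\psi_t$ with heights $\gamma_t$, weight decay factors $a_t\in[0,1]$, and averaging weights $\theta_t\ge0$ that sum to one. Given $B\in[D,\infty]$, the method sets $w_1=0$ and
\[
w_{t+1}=\Pi_B\Big(a_t\big(w_t+\psi_t(y_t-\inn{w_t,x_t})\,x_t\big)\Big),\qquad \hw=\sum_{t=1}^{T+1}\theta_tw_t ,
\]
where $\Pi_B$ is the projection onto $\{w:\norm{w}\le B\}$. The method is \emph{unprojected} if $B=\infty$. It is \emph{stable} if every $\psi_t$ is $1$-Lipschitz.
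\end{definition}

The schedule may depend on all the parameters of the problem, but not on the samples. Stability is the usual requirement that the step size be at most the inverse smoothness of the loss. The algorithm behind \eqref{eq:nwl} has $B=D$, $a_t=1$ and $\psi_t=\eta\phi_{6D+\sigma}$.

All our lower bounds use the following family.

\begin{example}[The instance $I(q,p,\sigma,M)$]\label{ex}
Let $p,q\in(0,\frac12]$ and $k:=\lfloor1/(2p)\rfloor$, so that $\frac14\le kp\le\frac12$. Let $e_0,\dots,e_k$ be the standard basis of $\R^{k+1}$. With a uniformly random sign, let $x=\pm e_0$ with probability $q$, and $x=\pm e_j$ with probability $p$ for each $j\ge1$. Otherwise let $x=0$. Let $\sw=De_0$, let $\eps$ be uniform on $[-\sigma,\sigma]$, and let $b=\pm M$ with probability $\alpha/2$ each. The features are centered, both assumptions hold, and
\begin{equation}\label{eq:risk}
\cE(w)=q\,(w[0]-D)^2+p\sum_{j\ge1}w[j]^2 .
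\end{equation}
\end{example}

Since scores are odd, a sample with $x_t=\pm e_j$ moves only coordinate $j$, and moves it by $\psi_t(\sw[j]\pm z_t-w_t[j])$. By symmetry we may absorb this sign into $z_t$ when analyzing SGD.

In each theorem $p$ and $q$ do not depend on the schedule, and we bound $\liminf_{M\to\infty}\E\,\cE(\hw)$. By Fatou's lemma, the bounds extend to schedules that are drawn at random, independently of the samples.

\paragraph{Origin of the exponent $2/3$:} The following heuristic guides the proofs. Suppose that $\sigma=0$ and all heights equal $\gamma$. Coordinate $0$ sees $\beta qT$ clean samples, so learning it requires $\gamma\gtrsim D/(\beta qT)$. For $p\approx1/n$, every other coordinate sees about $1/\beta^2$ samples. The outliers move it by about $\gamma/\beta\gtrsim D/(qn)$, and the clean samples are too few to bring it back. The error is thus at least of order $\min\{qD^2,D^2/(qn)^2\}$, which is $D^2n^{-2/3}$ for $q=n^{-2/3}$.

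\section{The Projected Case}

Taking $B=D$ in the next theorem shows that no loss or schedule improves on \eqref{eq:nwl}.

\begin{theorem}\label{thm:proj}
Let $D\le B\le D\sqrt n$, $q=\frac{\alpha D}{400B\sqrt n}$ and $p=\frac{D}{40BT^2}$. On $I(q,p,0,M)$, every robust-loss SGD method with projection radius $B$ satisfies
\[
\liminf_{M\to\infty}\E\,\cE(\hw)\ge\frac{\alpha D^3}{1600\,B\sqrt n}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:risk} and Jensen's inequality it suffices to show that $\E\hw[0]\le D/2$ for large $M$. Consider an idealized run in which every sample along $e_1,\dots,e_k$ is assigned a coordinate that was never used before. The two runs give the same $\hw[0]$ unless some coordinate $j\ge1$ repeats, which has probability at most $T^2p$. Their values of $\E\hw[0]$ therefore differ by at most $2BT^2p=D/20$. We show that $\E w_t[0]\le0.45D$ for all $t$ in the idealized run.

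Let $u_t:=w_t[0]$ and $N_t:=\norm{w_t}^2-u_t^2\le B^2$, and define
\[
V_t:=\frac{u_t^2}{B^2+N_t}\le1,\qquad\kappa_t:=\min\{1,\gamma_t^2/B^2\}.
\]
Multiplying a vector by a number in $[0,1]$ does not increase the potential $V$. Hence neither weight decay nor projection increases it. Take $M$ so large that $\psi_t(M)^2\ge\gamma_t^2/2$ and $\psi_t(M-2B)\ge(1-\beta)\gamma_t$ for all $t$.

A sample with $x_t\ne\pm e_0$ does not increase the potential. With probability at least $\alpha/4$, the sample is an outlier on a new coordinate. It then adds at least $\kappa_tB^2/2$ to $N_t$, and so multiplies the potential by at most $4/(4+\kappa_t)\le1-\kappa_t/5$.

Now let $x_t=\pm e_0$. If $\gamma_t>B$, the potential increases by at most $1=\kappa_t$. Suppose that $\gamma_t\le B$. The step has magnitude at most $\gamma_t$. Its mean has magnitude at most $2\beta\gamma_t$, since the steps for $b_t=M$ and $b_t=-M$ cancel up to $\beta\gamma_t$. The expected increase is then at most
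\[
\frac{4\beta\gamma_t|u_t|+\gamma_t^2}{B^2+N_t}\le4\beta\sqrt{\kappa_tV_t}+\kappa_t .
\]
Combining the cases and using Young's inequality,
\begin{align*}
\E[V_{t+1}\mid w_t]&\le\Big(1-\frac{\alpha\kappa_t}{20}\Big)V_t+4\beta q\sqrt{\kappa_tV_t}+q\kappa_t\\
&\le\Big(1-\frac{\alpha\kappa_t}{40}\Big)V_t+\frac{\alpha\kappa_t}{40}\cdot\frac{40q}{\alpha}+\frac{160\beta^2q^2}{\alpha}.
\end{align*}
Since $V_1=0$, induction gives $\E V_t\le40q/\alpha+160q^2n/\alpha$ for $t\le T+1$. As $1/\sqrt n\le D/B$, this is at most $0.101D^2/B^2$. Therefore $\E u_t^2\le2B^2\,\E V_t\le0.202D^2$, and $\E u_t\le0.45D$.
\end{proof}

\section{The Unprojected Case}

We prove two lower bounds, one without noise and one with noise. We then give an algorithm that matches their sum.

\subsection{A Lower Bound for Noiseless Labels}

The first bound uses only the fact that a distant outlier receives the largest possible weight.

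\begin{definition}[Saturating Estimator]\label{def:sat}
An estimator $\hw$ is \emph{saturating} if there are constants $\gamma_1,\dots,\gamma_T\ge0$, not all zero, and functions $g_1,\dots,g_T$ of the data, such that \textbf{(i)}~$|g_t|\le\gamma_t$; \textbf{(ii)}~$g_t\to\pm\gamma_t$ as $y_t\to\pm\infty$, uniformly in the rest of the data; and \textbf{(iii)}~$\hw$ is a scalar multiple of $S:=\sum_tg_tx_t$ whenever $S\ne0$. The scalar may depend on the data.
\end{definition}

This definition covers the following methods.
\begin{itemize}
\item \emph{First-order methods.} Suppose a method computes finitely many vectors of the form $\psi(y_t-\inn{w,x_t})x_t$, with scores and sample indices fixed in advance. Suppose each query point $w$ is a fixed linear combination of earlier vectors, and $\hw$ is a fixed nonnegative combination of them. The query points are uniformly bounded, so collecting the terms of sample $t$ gives a valid $g_t$. (If all terms vanish, then $\hw=0$, which is trivially saturating.) This includes unprojected robust-loss SGD and its variants with momentum, mini-batches, full batches or several passes.
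\item \emph{Empirical risk minimization.} Let $\ell$ be a robust loss. Let $\hw$ minimize $\sum_t\ell(y_t-\inn{w,x_t})$ with a penalty $\mu\norm{w}^2$, or under a constraint $\norm{w}\le B$. The optimality conditions give subgradients $g_t\in\partial\ell(y_t-\inn{\hw,x_t})$ for which $S$ is a multiple of $\hw$. Since $\hw$ is uniformly bounded, (ii) holds. The parameter may be chosen from the data in any way, within a fixed range $\mu\ge\mu_0>0$ or $0<B\le B_0$.
\end{itemize}

\begin{theorem}\label{thm:twothirds}
Let $q=\frac12n^{-2/3}$ and $p=\frac1{128n}$. On $I(q,p,0,M)$, every saturating estimator satisfies
\[
\liminf_{M\to\infty}\E\,\cE(\hw)\ge c\,D^2n^{-2/3}.
\]
\end{theorem}

\begin{proof}
Let $m_j:=\norm{x[j]}_{L_2}$. For later use, we rely only on the following properties of the features, besides $\norm{x}\le1$:
\begin{equation}\label{eq:props}
\begin{gathered}
\E xx^\top\text{ is diagonal},\qquad m_0^2\ge q/2,\qquad\Pp(x[0]\ne0)\le2q,\\
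m_j^2\ge p/2\quad\text{and}\quad\Pp(x[j]\ne0)\le2p\quad\text{for }1\le j\le k.
\end{gathered}
\end{equation}
Let $\Gamma^2:=\sum_t\gamma_t^2$, and define
\[
A_j:=\sum_t\gamma_t\sign(b_t)\,x_t[j],\qquad K_j:=\sum_t\gamma_t\one\{b_t=0\}\,|x_t[j]| ,
\]
with $\sign(0)=0$. Thus $A_j$ is the contribution of the outliers to $S[j]$ in the limit, and $K_j$ bounds that of the clean samples. Their joint law does not depend on $M$. By Definition~\ref{def:sat},
\begin{equation}\label{eq:SA}
|S[j]-A_j|\le K_j+o(1)\qquad\text{uniformly as }M\to\infty .
\end{equation}
The standard deviation of $K_j$ is at most $\sqrt\beta\,m_j\Gamma$. By Cauchy--Schwarz, its mean is at most $\beta\sqrt T\,\Gamma m_j\sqrt{\Pp(x[j]\ne0)}$. Hence
\begin{equation}\label{eq:AK}
\norm{A_j}_{L_2}=\sqrt\alpha\,m_j\Gamma,\qquad\norm{K_j}_{L_2}\le m_j\Gamma\Big(\sqrt\beta+\sqrt{n\,\Pp(x[j]\ne0)}\Big).
\end{equation}

We claim that $\E(|A_j|-K_j)_+^2\ge\alpha m_j^2\Gamma^2/25$ for $j\ge1$. If $\beta\le\frac14$, this follows from \eqref{eq:AK} and the triangle inequality, because $\sqrt\alpha-\sqrt\beta-\frac18\ge\frac15$. If $\beta>\frac14$, then $2pT\le\frac14$. Consider the disjoint events that sample $t$ is an outlier and is the only sample with $x_t[j]\ne0$. On these events $K_j=0$, and together they contribute at least $\alpha(1-2p)^{T-1}m_j^2\Gamma^2\ge\frac34\alpha m_j^2\Gamma^2$. This proves the claim.

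Let $Y:=\sum_{j\ge1}(|A_j|-K_j)_+^2$. Since $\sum_{j\ge1}m_j^2\ge\frac18$, we have $\E Y\ge\alpha\Gamma^2/200$. Expanding the fourth power and using the symmetry of the signs gives
\[
\E Y^2\le\E\Big\|\sum_t\gamma_t\sign(b_t)x_t\Big\|^4\le3\Gamma^4 .
\]
By the Paley--Zygmund inequality, $Y\ge\alpha\Gamma^2/400$ with probability at least $c$. Next, $m_0^2\le2q$ and $2qn\ge1$, so \eqref{eq:AK} gives
\begin{equation}\label{eq:zero}
\big\||A_0|+K_0\big\|_{L_2}\le\sqrt{2q}\,\big(2+\sqrt{2qn}\big)\Gamma\le3n^{-1/6}\Gamma .
\end{equation}
By Markov's inequality, after decreasing $c$, there is an event of probability at least $c$ on which both $Y\ge\alpha\Gamma^2/400$ and $|A_0|+K_0\le n^{-1/6}\Gamma/c$.

On this event, for large $M$, \eqref{eq:SA} shows that $S\ne0$ and $\sum_{j\ge1}S[j]^2\ge c\,n^{1/3}S[0]^2$. The last inequality is homogeneous, so $\hw$ satisfies it too. Therefore
\[
\cE(\hw)\ge\frac q2(\hw[0]-D)^2+\frac p2\,c\,n^{1/3}\hw[0]^2 .
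\]
Both coefficients are of order $n^{-2/3}$, and $(\hw[0]-D)^2+\hw[0]^2\ge D^2/2$. Taking expectations concludes the proof.
\end{proof}

\begin{remark}
The same proof shows that every saturating estimator with values in $\cW$ has worst-case error at least $cD^2/\sqrt n$. Take $q$ to be a sufficiently small multiple of $1/\sqrt n$. The first inequality in \eqref{eq:zero} then gives $|S[0]|\le\norm{S}/2$ on the good event, so $|\hw[0]|\le D/2$. This applies to empirical risk minimization over $\cW$, and to projecting only the final output.
\end{remark}

\subsection{A Lower Bound for Noisy Labels}

Noise weakens the force with which clean samples undo a small displacement. We exploit this by comparing two recursions. One describes how coordinate $0$ responds to the signal. The other describes how a coordinate $j\ge1$ responds to an imbalance between positive and negative outliers, of a size that occurs by chance.

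\begin{theorem}\label{thm:noisy}
Let $Dn^{-1/3}\le\sigma\le D$, $q=\frac12\sqrt{\sigma/(Dn)}$ and $p=q\sigma/D$. On $I(q,p,\sigma,M)$, every stable unprojected robust-loss SGD method satisfies
\[
\liminf_{M\to\infty}\E\,\cE(\hw)\ge\frac{\alpha^2}{128}\sqrt{\frac{\sigma D^3}{n}} .
\]
\end{theorem}

For $\sigma<Dn^{-1/3}$ we have $\sqrt{\sigma D^3/n}<D^2n^{-2/3}$. Together with Theorem~\ref{thm:twothirds}, this shows that for every $\sigma\le D$ these methods have worst-case error at least $c(\sqrt{\sigma D^3/n}+D^2n^{-2/3})$.

\begin{proof}
The scores are continuous and the iterates are uniformly bounded, so we may pass to the limit $M=\infty$. Coordinate $j$ then evolves as $u_{t+1}=a_t\Phi_t(u_t)$ from $u_1=0$, where
\[
\Phi_t(u)=\begin{cases}
u+\psi_t(\sw[j]+\eps_t-u)&\text{if sample $t$ is clean and lies along $e_j$},\\
u+\gamma_t\xi_t&\text{if sample $t$ is an outlier along $e_j$},\\
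u&\text{otherwise},
\end{cases}
\]
and $\xi_t$ is a uniform sign. By stability, $\Phi_t$ is nondecreasing. Define
\[
\kappa_t:=\frac{\beta q\gamma_t}{D}=\frac{\beta p\gamma_t}{\sigma},\qquad\bar\kappa_t:=\min\{1,\kappa_t\},\qquad s_1:=0,\qquad s_{t+1}:=a_t\min\{1,s_t+\kappa_t\}.
\]

\emph{Step 1: for $j=0$ we have $\E u_t\le Ds_t$.} Outlier steps have mean zero, so $\E\Phi_t(u_t)\le\E u_t+D\kappa_t$. It remains to check that $\E\Phi_t(u_t)\le D$. Let $\tilde u_1=D$ and $\tilde u_{t+1}=a_t\Phi_t(\tilde u_t)+(1-a_t)D$. Monotonicity gives $u_t\le\tilde u_t$. Negating all the variables $\eps_i$ and $\xi_i$ negates $\Phi_t(\tilde u_t)-D$. Hence $\E\Phi_t(u_t)\le\E\Phi_t(\tilde u_t)=D$.

\emph{Step 2: the response of a coordinate $j\ge1$.} We have $pT\ge pn=\frac12(\sigma/D)^{3/2}\sqrt n\ge\frac12$, so $\lambda:=(2pT)^{-1/2}\le1$. Let $u_t^\pm$ be the process in which the signs $\xi_t$ of the outliers along $e_j$ have mean $\pm\lambda$. Put
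\[
\tau:=\frac{\alpha\lambda\sigma}{\beta},\qquad\text{so that}\qquad\tau^2=\frac{\alpha^2\sigma D}{2qn}=2\alpha^2qD^2 .
\]
We claim that $\nu_t:=\E u_t^+\ge\tau s_t/2$.

By monotonicity, the two processes can be coupled so that $u_t^+\ge u_t^-$. Also, $u_t^-$ has the law of $-u_t^+$. The function $\bar\psi_t(u):=\E\psi_t(u+\eps)$ is odd, and its derivative $(\psi_t(u+\sigma)-\psi_t(u-\sigma))/(2\sigma)$ is at most $\min\{1,\gamma_t/\sigma\}$. Consequently,
\begin{equation}\label{eq:restore}
\beta p\,\E\bar\psi_t(u_t^+)=\frac{\beta p}2\,\E\big[\bar\psi_t(u_t^+)-\bar\psi_t(u_t^-)\big]\le\bar\kappa_t\nu_t .
\end{equation}
The claim holds for $t=1$. If it holds at time $t$, then
\begin{align*}
\nu_{t+1}&=a_t\big(\nu_t+\alpha p\lambda\gamma_t-\beta p\,\E\bar\psi_t(u_t^+)\big)\\
&\overset{(a)}{\ge}a_t\big((1-\bar\kappa_t)\nu_t+\bar\kappa_t\tau\big)
\overset{(b)}{\ge}\frac{a_t\tau}2(s_t+\bar\kappa_t)\ge\frac{\tau s_{t+1}}2,
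\end{align*}
where $(a)$ uses \eqref{eq:restore} and $\alpha p\lambda\gamma_t=\kappa_t\tau$, and $(b)$ uses the induction hypothesis and $s_t\le1$.

\emph{Step 3: conclusion.} Let $\bar s:=\sum_t\theta_ts_t$. If $\bar s\le\frac12$, Step 1 gives $\E\hw[0]\le D/2$, so $\E\,\cE(\hw)\ge qD^2/4$. Otherwise we change measure, as in \citet{chapman}. The likelihood ratio $\Lambda$ of the law with mean $+\lambda$ to the true law satisfies $\E\Lambda^2=(1+\alpha p\lambda^2)^T\le2$. By Step 2, $\E[\Lambda\hw[j]]\ge\tau/4$. Cauchy--Schwarz then gives $\E\hw[j]^2\ge\tau^2/32$ for every $j\ge1$. By \eqref{eq:risk}, $\E\,\cE(\hw)\ge\tau^2/128=\alpha^2qD^2/64$. In both cases the stated bound follows.
\end{proof}

\subsection{A Matching Prediction Error Bound}

Algorithm~\ref{alg} differs from that of \citet{nwl} in three ways. It does not project. Its Huber radius may be much smaller than $D$, with a correspondingly larger step size. Finally, every step is multiplied by an independent uniform variable, which is used in the proof of Lemma~\ref{lem:conc}. Let
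\[
\eta_0:=\frac{\beta}{C_0L^2},\qquad C_0:=2.6\cdot10^5 .
\]
We have not tried to optimize the constants.

\begin{algorithm}[tb]
\caption{Unprojected Huber SGD}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} $R>0$, $\eta>0$, $T$
\State $w_1:=0$
\For{$t=1$ {\bfseries to} $T$}
\State Receive $(x_t,y_t)$, and independently draw $\eta_t$ uniformly from $[0,\eta]$
\State $w_{t+1}:=w_t-\eta_t\,\phi_R(\inn{w_t,x_t}-y_t)\,x_t$
\EndFor
\State {\bfseries Return:} $\bw:=\frac1T\sum_{t=1}^Tw_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asmp:sym} hold and let $n\ge L^4$. Run Algorithm~\ref{alg} with
\[
R=\max\big\{4\sigma,\;D(L^4/n)^{1/3}\big\},\qquad\eta=\frac\beta{C_0}\sqrt{\frac{D^3}{R^3n}} .
\]
Then, for every feature distribution on the unit ball,
\[
\E\,\cE(\bw)\le C\left(\sqrt{\frac{\sigma D^3}{n}}+D^2\Big(\frac Ln\Big)^{2/3}\right).
\]
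\end{theorem}

Algorithm~\ref{alg} is stable and unprojected. It therefore matches Theorems~\ref{thm:twothirds} and~\ref{thm:noisy} in $T$, $\sigma$, $D$ and $1-\alpha$, up to a factor $L^{2/3}$ in the second term.

\paragraph{Analysis.} A regret bound controls only the Huber loss of the error. Converting it to a squared error costs a factor $D/R$, which we can afford for the bias but not for the variance. We separate the two by means of a process started at the optimum, as is customary for least squares \citep{bach}. Let $v_1:=0$ and
\begin{equation}\label{eq:v}
v_{t+1}:=\Psi_t(v_t),\qquad\Psi_t(v):=v-\eta_t\,\chi_t(\inn{v,x_t}-z_t)\,x_t,
\end{equation}
where $\chi_t$ is the identity if $b_t=0$, and $\chi_t=\phi_R$ otherwise. This process knows which samples are clean, and is used only in the analysis. For $\eta\le\frac12$ and $R\ge\sigma$, the map $\Psi_t$ is $1$-Lipschitz and $\norm{\Psi_t(0)}\le\eta R$. Hence $\norm{v_t}\le T\eta R$ for $t\le T$. The key lemma shows that the predictions of $v_t$ are much smaller than this bound.

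\begin{lemma}\label{lem:conc}
Let Assumption~\ref{asmp:sym} hold, $R\ge4\sigma$ and $\eta\le\eta_0$. For $t\le T$ and a feature vector $x$ drawn independently of $v_t$,
\[
\Pp\big(|\inn{v_t,x}|>R/2\big)\le T^{-5}.
\]
\end{lemma}
\begin{proof}[Proof Sketch]
For a fixed test point we consider the Doob martingale of the prediction. Its increments are governed by the sensitivity of the expected prediction to the current iterate. Any sensitivity in the direction of the features is damped by the clean samples, and the total damping is at most one. This bounds the expected total variance by $O(\eta R^2/\beta)$, regardless of $d$ and $T$. The full proof is in Appendix~\ref{app}.
\end{proof}

\begin{lemma}\label{lem:dec}
Let Assumption~\ref{asmp:sym} hold, $4\sigma\le R\le4D$ and $\eta\le\eta_0$. Then $\bw-\sw=\bar v+\bar r$, where for an independent feature vector $x$,
\begin{align}
\E\inn{\bar v,x}^2&\le\frac{2\eta R^2}\beta,&\Pp\big(|\inn{\bar v,x}|>R/2\big)&\le T^{-4},\label{eq:vbar}\\
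\E\,h_{R/4}(\inn{\bar r,x})&\le\frac{CD^2}{\eta\beta T},&\E\inn{\bar r,x}^2&\le\frac{CD^3}{\eta\beta RT}.\label{eq:rbar}
\end{align}
\end{lemma}
\begin{proof}
Let $r_t:=w_t-\sw-v_t$, and let $\bar v$ and $\bar r$ be the averages over $t\le T$.

Fix $s\in\R$ and let $\zeta:=\chi_t(s-z_t)$. Given $b_t\ne0$, symmetry gives $s\,\E\zeta\ge0$, and $\zeta^2\le R^2$. Given $b_t=0$, we have $\E\zeta=s$ and $\E\zeta^2\le s^2+R^2$. Since $\E\eta_t=\eta/2$ and $\eta\le\frac12$,
\[
\E\norm{v_{t+1}}^2\le\E\norm{v_t}^2-\frac{\eta\beta}2\,\E\inn{v_t,x_t}^2+\eta^2R^2 .
\]
Summing and using Jensen's inequality proves the first bound in \eqref{eq:vbar}. The second follows from Lemma~\ref{lem:conc} and a union bound.

Let $\cG_t$ be the event that $|\inn{v_i,x_i}|\le R/2$ for all $i\le t$. By Lemma~\ref{lem:conc}, $\Pp(\cG_t^c)\le T^{-4}$. On $\cG_t$, a clean sample $t$ has $|\inn{v_t,x_t}-z_t|\le3R/4$, so $\chi_t$ may be replaced by $\phi_R$ in \eqref{eq:v}. Thus $r_{t+1}=r_t-\eta_tg_tx_t$, where
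\[
g_t:=\phi_R(\inn{v_t+r_t,x_t}-z_t)-\phi_R(\inn{v_t,x_t}-z_t).
\]
The number $g_t$ lies between $0$ and $\inn{r_t,x_t}$. For a clean sample, $|g_t|\ge\min\{|\inn{r_t,x_t}|,R/4\}$. By \eqref{eq:huber}, on $\cG_t$,
\[
\norm{r_{t+1}}^2\le\norm{r_t}^2-\eta_tg_t\inn{r_t,x_t}\le\norm{r_t}^2-\eta_t\one\{b_t=0\}\,h_{R/4}(\inn{r_t,x_t}).
\]
The events $\cG_t$ are decreasing, $\norm{r_1}\le D$, and $(\eta_t,b_t)$ is independent of $(\one_{\cG_t},r_t,x_t)$. Summing and taking expectations gives
\[
\frac1T\sum_{t=1}^T\E\big[\one_{\cG_t}h_{R/4}(\inn{r_t,x_t})\big]\le\frac{2D^2}{\eta\beta T}.
\]
On $\cG_t$ we also have $\norm{r_t}\le D$, so \eqref{eq:huber} gives $\inn{r_t,x_t}^2\le(8D/R)\,h_{R/4}(\inn{r_t,x_t})$. In all cases $\norm{r_t}\le D+2T\eta R\le5TD$, so $\cG_t^c$ adds at most $25D^2/T^2$ to either expectation. Since $x_t$ is independent of $r_t$, Jensen's inequality yields \eqref{eq:rbar}.
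\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The parameters satisfy $4\sigma\le R\le4D$ and $\eta\le\eta_0$. By Lemma~\ref{lem:dec},
\[
\E\,\cE(\bw)\le C\left(\frac{\eta R^2}\beta+\frac{D^3}{\eta\beta RT}\right).
\]
For the chosen $\eta$, both terms are constant multiples of $\sqrt{RD^3/n}$. Substituting $R$ completes the proof.
\end{proof}

\section{Extensions}

We first show that the lower bounds can be bypassed by leaving the classes of Definitions~\ref{def:sgd} and~\ref{def:sat}. We then treat asymmetric corruptions.

\subsection{Combining Several Huber Radii}

By Lemma~\ref{lem:dec}, a run with radius $R$ is accurate to within $R$ at most test points. We can therefore select the radius separately at each point, in the spirit of \citet{lepski}.

\begin{theorem}\label{thm:agg}
Let Assumption~\ref{asmp:sym} hold. There is a one-pass algorithm that uses $2T$ samples, stores $O(L)$ vectors, performs $O(dL)$ operations per sample, and returns $\hw\in\cW$ with
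\[
\E\,\cE(\hw)\le C\left(\frac{\sigma D}{\sqrt n}+\frac{D^2L^3}{n}\right).
\]
\end{theorem}
\begin{proof}
Let $R_i:=4D\,2^{-i}$, and let $K\ge0$ be the largest index with $R_K\ge\max\{4\sigma,D/\sqrt n\}$. Then $K\le CL$ and $R_K\le8\sigma+2D/\sqrt n$. Write $f^*(x):=\inn{\sw,x}$.

On the first $T$ samples, run Algorithm~\ref{alg} in parallel with parameters $(R_i,\eta_0)$ for $1\le i\le K$. Denote the resulting linear predictors by $f_i$. By Lemma~\ref{lem:dec} and Markov's inequality,
\begin{equation}\label{eq:fail}
\Pp\big(|f_i(x)-f^*(x)|>R_i\big)\le\frac{CD^2L^2}{nR_i^2}.
\end{equation}
Make one more run with radius $R_K$ and $\eta=\min\{\eta_0,\beta D/(R_K\sqrt n)\}$, and denote its predictor by $g$. Since $\min\{s^2,R^2\}\le8h_{R/4}(s)$, the first bounds in \eqref{eq:vbar} and \eqref{eq:rbar} give
\begin{equation}\label{eq:fine}
\E\min\{(g(x)-f^*(x))^2,R_K^2\}\le C\left(\frac{\sigma D}{\sqrt n}+\frac{D^2L^2}n\right).
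\end{equation}
Define, pointwise in $x$,
\[
F_0:=0,\qquad F_i:=F_{i-1}+\phi_{3R_i}(f_i-F_{i-1}),\qquad\hat f:=F_K+\phi_{R_K}(g-F_K).
\]
Say that $i$ fails at $x$ if the event in \eqref{eq:fail} occurs. We have $|F_0-f^*|\le R_0$. As long as no index has failed, induction gives $F_i=f_i$ and $|F_i-f^*|\le R_i$. If $i$ is the first failure, then
\[
|\hat f-f^*|\le R_{i-1}+\sum_{l\ge i}3R_l+R_K\le9R_i .
\]
If there is no failure, then $\hat f$ is the projection of $g$ onto an interval of length $2R_K$ that contains $f^*$. In that case $|\hat f-f^*|\le\min\{|g-f^*|,2R_K\}$. By \eqref{eq:fail} and \eqref{eq:fine}, $\E(\hat f(x)-f^*(x))^2$ satisfies the claimed bound.

It remains to make the predictor linear. On the remaining $T$ feature vectors, start from zero and iterate $w\leftarrow\Pi_D\big(w-\frac12(\inn{w,x}-\hat f(x))x\big)$. Let $\Delta=\inn{w-\sw,x}$ and $e=\hat f(x)-f^*(x)$. Each step increases $\norm{w-\sw}^2$ by at most
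\[
-(\Delta-e)\Delta+\tfrac14(\Delta-e)^2\le\tfrac12(e^2-\Delta^2).
\]
The average $\hw$ of these iterates thus satisfies $\E\,\cE(\hw)\le2D^2/T+\E(\hat f(x)-f^*(x))^2$.
\end{proof}

\subsection{Asymmetric Noise and Corruptions}\label{sec:asym}

Now drop Assumption~\ref{asmp:sym} and let $\E x=0$, which is the setting of \eqref{eq:nwl}. We use the standard device of pairwise differences; see, e.g., \citet{pensia}. Split the samples into disjoint pairs, and replace each pair by
\[
\big((x-x')/2,\;(y-y')/2\big).
\]
The new samples follow Model~\ref{mdl} with the same $\sw$, and satisfy both assumptions. They are clean with probability at least $\beta^2$, and their prediction error is $\cE/2$. The hypotheses and conclusions of Lemma~\ref{lem:dec} only improve when the probability of a clean sample grows, so a lower bound on it suffices for tuning. Hence Theorems~\ref{thm:upper} and~\ref{thm:agg} hold for arbitrary oblivious corruptions, with $n$ replaced by $\beta^4\lfloor T/2\rfloor$.

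Differencing does not evade Theorem~\ref{thm:twothirds}. For Example~\ref{ex}, the differenced features satisfy \eqref{eq:props}. The differenced corruption is symmetric, and is either zero or at least $M/2$ in magnitude. It is zero with probability $\beta':=\beta^2+\alpha^2/2\in[\frac13,1-\frac\alpha2]$. For $T\ge18$ the proof therefore applies with $\beta'^2\lfloor T/2\rfloor$ in place of $n$, and gives the lower bound $cD^2T^{-2/3}$.

Thus, for $\sigma=0$ and each fixed $\alpha\in(0,1)$, the best rate of saturating estimators that may use differencing is $\tilde\Theta(T^{-2/3})$ over all centered instances of Model~\ref{mdl}.

\section{Conclusion}

In dimension-free regression with oblivious corruptions and noiseless clean labels, the best exponent of robust-loss SGD is $1/2$ with projection onto $\cW$ and $2/3$ without projection. Combining several Huber radii raises it to $1$. For symmetric instances, we also determined how the optimal rates of projected SGD and of stable unprojected SGD depend on $\sigma$ and $1-\alpha$.

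Several questions remain open. For asymmetric corruptions, our upper and lower bounds differ in the power of $1-\alpha$. The term $\sqrt{\sigma D^3/n}$ is proved only for stable one-pass methods. For projection radii above $Dn^{1/6}$, Theorem~\ref{thm:proj} gives less than $D^2n^{-2/3}$. Finally, our lower bounds do not cover non-convex losses or step sizes that adapt to the samples.

\appendix
\section{Proof of Lemma~\ref{lem:conc}}\label{app}

The argument is a discrete analogue of the semigroup proof of Poincar\'e inequalities \citep{bgl}. We use the following tail bound.

\begin{lemma}[\citealp{freedman}]\label{lem:freedman}
Let $X_1,\dots,X_m$ be martingale differences with $|X_t|\le K$, and let $W$ be the sum of their conditional variances. For all $a,V>0$,
\[
\Pp\Big(\Big|\sum_tX_t\Big|\ge a,\;W\le V\Big)\le2\exp\Big(-\frac{a^2}{2(V+Ka)}\Big).
\]
\end{lemma}

It suffices to prove Lemma~\ref{lem:conc} with $\phi_R$ in \eqref{eq:v} replaced by an odd $C^1$ function that is bounded by $R$ and has derivative in $[0,1]$. Indeed, such functions approximate $\phi_R$ uniformly, and the corresponding processes converge to $v_t$. The event in the lemma is a strict inequality, so Fatou's lemma transfers the bound.

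Let $\E_t$ denote expectation given the samples and step sizes before time $t$. Fix $m\le T$ and a vector $e$ with $\norm{e}\le1$. Define
\[
f_m(v):=\inn{v,e},\qquad f_t(v):=\E f_{t+1}(\Psi_t(v))\quad(t<m),\qquad G_t:=\nabla f_t(v_t).
\]
Every $f_t$ is $C^1$ and $1$-Lipschitz, so $\norm{G_t}\le1$. For $t<m$ let
\[
\delta_t:=\E_t\norm{G_{t+1}}^2-\norm{G_t}^2,\qquad Q:=\sum_{t<m}\delta_t .
\]

\begin{lemma}\label{lem:energy}
For every $t<m$ we have $\delta_t\ge0$ and $\E_t\inn{G_{t+1},x_t}^2\le40\,\delta_t/(\eta\beta)$. Moreover, $\Pp(Q>\ell)\le2\exp(-\ell/2)$ for all $\ell>0$.
\end{lemma}
\begin{proof}
The Jacobian of $\Psi_t$ at $v_t$ is $I-\omega_tx_tx_t^\top$. Here $0\le\omega_t\le\eta_t\le\frac12$, and $\omega_t=\eta_t$ if $b_t=0$. Let $Y:=(I-\omega_tx_tx_t^\top)G_{t+1}$. The chain rule gives $G_t=\E_tY$. Direct computation gives
\[
\tfrac12|\inn{G_{t+1},x_t}|\le|\inn{Y,x_t}|\le|\inn{G_{t+1},x_t}|,\qquad\norm{G_{t+1}}^2-\norm{Y}^2\ge\omega_t\inn{G_{t+1},x_t}^2 .
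\]
Since $\E_t\norm{Y}^2-\norm{G_t}^2=\E_t\norm{Y-G_t}^2$, it follows that
\begin{equation}\label{eq:delta}
\delta_t\ge\E_t\big[\eta_t\one\{b_t=0\}\inn{Y,x_t}^2\big]+\E_t\norm{Y-G_t}^2\ge0 .
\end{equation}
Therefore
\[
\frac{\eta\beta}2\,\E_t\inn{G_t,x_t}^2\overset{(a)}{=}\E_t\big[\eta_t\one\{b_t=0\}\inn{G_t,x_t}^2\big]\overset{(b)}{\le}2\delta_t ,
\]
where $(a)$ holds because $G_t$ is determined by the past, and $(b)$ follows from \eqref{eq:delta} by writing $G_t=Y+(G_t-Y)$. Using \eqref{eq:delta} once more,
\[
\E_t\inn{G_{t+1},x_t}^2\le4\,\E_t\inn{Y,x_t}^2\le8\,\E_t\inn{G_t,x_t}^2+8\delta_t\le\frac{40\,\delta_t}{\eta\beta}.
\]

The tail bound is the classical energy argument \citep{garsia}. The sum $\E_t\sum_{t\le i<m}\delta_i$ telescopes to $\norm{e}^2-\norm{G_t}^2\le1$. Summing over the last index repeatedly gives
\[
\E Q^k\le k!\sum_{t_1\le\dots\le t_k}\E[\delta_{t_1}\cdots\delta_{t_k}]\le k!\,.
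\]
Hence $\E\exp(Q/2)\le2$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Negating all the variables $\eps_t$ and $b_t$ negates $v_m$, so $f_1(0)=\E\inn{v_m,e}=0$. Let $Z_t:=f_{t+1}(v_{t+1})-f_{t+1}(v_t)$. Then $Z_t-\E_tZ_t=f_{t+1}(v_{t+1})-f_t(v_t)$, and so
\begin{equation}\label{eq:doob}
\inn{v_m,e}=\sum_{t<m}(Z_t-\E_tZ_t).
\end{equation}
Write $\zeta_t:=\chi_t(\inn{v_t,x_t}-z_t)$. We always have $|Z_t|\le\eta|\zeta_t|\le\eta(T\eta R+R)\le TR$. Let
\[
\cB_t:=\{|\inn{v_t,x_t}|>R/2\},\qquad\pi_t:=\E_t\one_{\cB_t},\qquad Z_t':=Z_t\one_{\cB_t^c}.
\]
Outside $\cB_t$ we have $|\zeta_t|\le R$, so $|Z_t'|\le\eta R$. Integrating the gradient along the step and using Cauchy--Schwarz,
\[
(Z_t')^2\le\eta^2R^2\int_0^1\inn{\nabla f_{t+1}(v_t-s\eta\zeta_tx_t),x_t}^2\,ds .
\]
This is where the random step size is used. Since $\eta_t$ is uniform on $[0,\eta]$ and independent of everything else, the integral is exactly the mean of $\inn{G_{t+1},x_t}^2$ over $\eta_t$. Lemma~\ref{lem:energy} then gives
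\[
\E_t(Z_t')^2\le\frac{40\,\eta R^2}\beta\,\delta_t .
\]
Let $\ell:=20L$, so that $\eta\le\beta/(650\ell^2)$. Apply Lemma~\ref{lem:freedman} with $a=R/4$, $K=2\eta R$ and $V=40\eta R^2\ell/\beta$. Together with the tail bound on $Q$, it gives
\begin{equation}\label{eq:tail}
\Pp\Big(\Big|\sum_{t<m}(Z_t'-\E_tZ_t')\Big|\ge\frac R4\Big)\le2\exp\Big(-\frac\ell2\Big)+2\exp\Big(-\frac\beta{1300\,\eta\ell}\Big)\le4(2T)^{-10}.
\end{equation}

It remains to remove the truncation. Let $\cA_m$ be the event that, for every $t<m$, the event $\cB_t$ does not occur and $\pi_t\le(2T)^{-4}$. This event does not depend on $e$. On $\cA_m$, the sums in \eqref{eq:doob} and \eqref{eq:tail} differ by at most $T\cdot TR\cdot(2T)^{-4}\le R/4$. Thus
\[
\Pp\big(\cA_m\cap\{|\inn{v_m,e}|>R/2\}\big)\le4(2T)^{-10}.
\]
Averaging over $e$ drawn from the feature distribution gives $\E[\pi_m\one_{\cA_m}]\le4(2T)^{-10}$. By Markov's inequality,
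\[
\Pp(\cA_m\setminus\cA_{m+1})\le\big(1+(2T)^4\big)\,\E[\pi_m\one_{\cA_m}]\le8(2T)^{-6}.
\]
These bounds hold for every $m\le T$, and $\cA_1$ is the whole space. Hence $\Pp(\cA_m^c)\le4(2T)^{-5}$, and
\[
\Pp\big(|\inn{v_m,x}|>R/2\big)=\E\pi_m\le4(2T)^{-5}+4(2T)^{-10}\le T^{-5}.\qedhere
\]
\end{proof}

\end{document}
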